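\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}

\title{Non-Linear Index Coding and Discrete Polymatroids Representable over Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Muralidharan and Rajan attached an index coding problem to every discrete polymatroid, and showed that it has a perfect linear solution exactly when some multiple of the discrete polymatroid is representable over a finite field. We ask whether a representation over a finite ring is enough when the index code may be non-linear. It is not. The sum of the rank functions of the Fano and non-Fano matroids is representable over $\Z_4$, yet its index coding problem has no perfect solution of any dimension over any finite alphabet. In fact, no multiple of this discrete polymatroid can be obtained by grouping the coordinates of an almost affine code.

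The obstruction yields two characterizations. All discrete polymatroids representable over a given finite ring have perfect solutions if and only if the characteristic of the ring is square-free. All lifts of a given binary matroid to $\Z_4$ have perfect solutions if and only if the matroid is regular. We also show that the loss is bounded: every discrete polymatroid with a quasi-uniform representation has zero-error index codes whose length exceeds the perfect length by at most a constant independent of the dimension.
\end{abstract}

\section{Background and Related Work}
El Rouayheb, Sprintson and Georghiades \cite{RoSpGe} reduced the multi-linear representation of a matroid to an index coding problem. Muralidharan and Rajan \cite{MuRa} extended the construction to an arbitrary discrete polymatroid $\D$. Their problem $\I_\D$ has a perfect linear solution of dimension $n$ if and only if $n\D$ is representable over some finite field. They closed by asking whether non-representable discrete polymatroids are related to non-linear solutions.

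The harder direction of their theorem, \cite[Theorem 5]{MuRa}, turns a representation into a code. It splits each subspace of the representation into pieces in general position, after enlarging the field. The pieces represent the \emph{natural matroid} of $\D$ \cite{He,BoChFi}. The same step appears in the theory of multipartite secret sharing \cite{FaMaPa}.

Asymptotically, splitting needs no linearity. Mat\'u\v{s} \cite[Theorem 4]{Ma07} proved that the natural matroid of an almost entropic integer polymatroid is almost entropic. Kupavskii and Terekhov \cite{KuTe} recently recast the proof in terms of quasi-uniform random variables \cite{ChGrBr}. Perfect index codes, however, require an exact splitting. The exact non-linear representations of matroids are the almost affine codes \cite{SiAs}, also called partition representations \cite{Ma99}.

This suggests the following question. \emph{If $\D$ has an exact representation that is not linear over a field, must $\I_\D$ have a perfect solution, possibly non-linear?} The mildest case is a matrix over a finite ring such as $\Z_4$. The code may use any alphabet and any dimension, and it need not be related to the given matrix. We show that the answer is negative even in this case.

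Sections II and III contain the preliminaries. Section IV relates non-linear index codes to non-linear representations. The obstruction is proved in Section V, and the characterizations that follow from it are given in Section VI.

Our contributions are the following.
\begin{itemize}
\item For every prime $p$ and every finite abelian $p$-group $A$ with $pA\neq0$, we give two discrete polymatroids on $2p+3$ elements that are represented by integer matrices acting on $A$. No multiple of either is obtained by grouping the coordinates of an almost affine code, and their index coding problems have no perfect solution (Theorem \ref{main}).
\item The conclusion of \cite[Theorem 5]{MuRa}, that a perfect solution exists, holds for all representations over a finite ring if and only if its characteristic is square-free (Theorem \ref{rings}). Over $\Z_{p^e}$ with $e\geq2$ it fails for almost all systematic matrices of large dimension and redundancy (Corollary \ref{random}).
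\item It holds for all lifts of a binary matroid to $\Z_4$ if and only if the matroid is regular (Theorem \ref{regular}).
\item For every quasi-uniform representation it holds up to an additive constant in the length (Theorem \ref{constant}).
\end{itemize}

These results relate to the closest earlier work as follows.
\begin{itemize}
\item There are almost entropic matroids with no almost affine code; see \cite{Ma99,KuYa,Kh}. Such a matroid has no exact representation to begin with. Our discrete polymatroids have one, and only the splitting fails.
\item The configuration we use is known to force an abelian group \cite{Ma99,DoFrZe06,CoZe}, and arithmetic modulo $4$ has been used to construct non-linear network codes \cite{DoFrZe05,CoZe}. The Fano/non-Fano contradiction in \cite{DoFrZe06} requires an alphabet size to be both even and odd. No such conflict occurs here. Our contradiction comes from the Frobenius map of a group algebra, a tool borrowed from the theory of tilings \cite{Ti,CoMe}.
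\item Theorem \ref{constant} uses random splitting, an idea due to Mat\'u\v{s} \cite{Ma07}. We track it closely enough to obtain zero error with a bounded excess length.
\end{itemize}

\textbf{\textit{Notations:}} For maps $\psi_i$ with a common domain, $\psi_S$ denotes the tuple $(\psi_i)_{i\in S}$. One map \emph{determines} another if the second is a function of the first. For sets $F_i$ we write $F_S=\bigcup_{i\in S}F_i$. For an abelian group $G$, let $G[p]=\{g:pg=0\}$ and $pG=\{pg:g\in G\}$. If $G$ is finite, then $|G[p]|\,|pG|=|G|$. An identity matrix is denoted by $\mathbf I$. Rings have an identity, and alphabets are finite with at least two letters.

\section{Matroids and Discrete Polymatroids}
We first recall the basic notions, and then define the kinds of representation that will be compared.

\subsection{Discrete Polymatroids and their Natural Matroids}
A discrete polymatroid $\D$ on a finite set $E$ is specified by its rank function $\rho:2^E\to\Z_{\geq0}$, which is monotone and submodular with $\rho(\emptyset)=0$. Its rank is $\rho(E)$, and $n\D$ has rank function $n\rho$. We regard a matroid as a discrete polymatroid in which every singleton has rank at most one.

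Deleting elements restricts $\rho$. Contracting a set $C$ replaces $\rho(S)$ by $\rho(S\cup C)-\rho(C)$. A \emph{minor} is obtained by deletions and contractions.

Take disjoint sets $\zeta_i$ of size $\rho(\{i\})$ and put $Y=\zeta_E$. The \emph{natural matroid} $\M(\D)$ has ground set $Y$, and $J\subseteq Y$ is independent when
\begin{equation}\label{indep}
|J\cap\zeta_S|\leq\rho(S)\quad\text{for all }S\subseteq E.
\end{equation}
In this matroid $\zeta_S$ has rank $\rho(S)$ \cite{He,BoChFi}.

\subsection{Uniform Representations}
\begin{definition}
Let $s\geq2$ be an integer. A \emph{uniform representation of degree $s$} of $\D$ is a family of maps $\psi_i$, $i\in E$, on a finite non-empty set $\Omega$, such that every $\psi_S$ takes exactly $s^{\rho(S)}$ values, each equally often.
\end{definition}

In the language of \cite{ChGrBr}, the $\psi_i$ are quasi-uniform random variables. For a matroid, a uniform representation amounts to an almost affine code. The following facts are immediate by counting.
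\begin{itemize}
\item[(U1)] $\psi_S$ determines $\psi_{S'}$ if and only if $\rho(S\cup S')=\rho(S)$.
\item[(U2)] Restricting the maps to a fibre of $\psi_C$ gives a uniform representation of the contraction by $C$.
\item[(U3)] The coordinatewise maps on $\Omega^m$ represent $m\D$ with the same degree.
\item[(U4)] Replacing $\Omega$ by its image under $\psi_E$, we may assume that $\psi_E$ is injective.
\end{itemize}

\begin{definition}
$\D$ is \emph{representable over a finite ring $R$} if it has a uniform representation in which $\Omega$ is a left $R$-module and the $\psi_i$ are module homomorphisms.
\end{definition}

When $R=\F_q$ and $s=q$, this is the usual representation by subspaces: the $i$th subspace consists of the linear forms that vanish on $\ker\psi_i$. As in \cite{MuRa}, ``representable over $\F_q$'' will always refer to this case.

Let $A\neq0$ be a finite abelian $p$-group and let $W$ be an integer matrix with $l$ rows. Its columns $W_i$ define homomorphisms $\psi_i(a)=aW_i$ from $A^l$ to $A$. These form a uniform representation of degree $p$ of a discrete polymatroid, denoted by $\D(W,A)$.

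\begin{example}\label{fano}
Let $A=\Z_4$ and
\[
W=\begin{bmatrix}1&0&0&1&0&1&1\\0&1&0&1&1&0&1\\0&0&1&1&1&1&0\end{bmatrix}.
\]
Modulo $2$, this matrix represents the Fano matroid. In $\D(W,\Z_4)$, singletons have rank $2$. Pairs have rank $4$, and so do six of the seven Fano lines. The line formed by the last three columns has determinant $2$ and rank $5$. All other non-empty sets have rank $6$. Thus $\rho$ is the sum of the rank functions of the Fano and non-Fano matroids.
\end{example}

\subsection{Splittable Discrete Polymatroids}
\begin{definition}\label{split}
$\D$ is \emph{splittable} if there are an integer $n\geq1$, a uniformly representable matroid $\M$, and subsets $F_i$, $i\in E$, of its ground set, such that $F_S$ has rank $n\rho(S)$ in $\M$ for every $S\subseteq E$.
\end{definition}

The matroid $\M$ is arbitrary, and need not be the natural one. A discrete polymatroid representable over a field is splittable, since we can take $F_i$ to be a basis of the $i$th subspace.

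\begin{lemma}\label{minor}
Every minor of a splittable discrete polymatroid is splittable.
\end{lemma}
\begin{proof}
To delete $i$, forget $F_i$. To contract $C$, contract $F_C$ in $\M$, keep its elements as loops, and apply (U2).
\end{proof}

\section{Index Coding: Preliminaries}
An index coding problem consists of messages and receivers. A receiver $(x,H)$ demands the message $x$ and knows the messages in $H$. In a code of dimension $n$ and length $c$ over an alphabet $\Sigma$, each message lies in $\Sigma^n$, and the sender broadcasts a function of the messages with values in $\Sigma^c$. Every receiver must recover its demand without error. The encoding and decoding functions are arbitrary.

Let $\D$ have rank $k\geq1$, and let $N=|Y|=\sum_i\rho(\{i\})$. The problem $\I_\D$ of \cite{MuRa} has message set $X\cup Y$, where $X=\{x_1,\dots,x_k\}$. Its receivers are
\begin{itemize}
\item[$R_1$:] $(x_j,B)$ for every $j$ and every basis $B$ of $\M(\D)$;
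\item[$R_2$:] $(y,C\setminus\{y\})$ for every circuit $C$ of $\M(\D)$ and every $y\in C$;
\item[$R_3$:] $(y,X)$ for every $y\in Y$.
\end{itemize}
In \cite{MuRa}, $R_1$ and $R_2$ are described by basis vectors and minimal excluded vectors. These are exactly the vectors $(|B\cap\zeta_i|)_i$ and $(|C\cap\zeta_i|)_i$, so the descriptions agree.

The receivers in $R_3$ force $c\geq nN$. A solution is \emph{perfect} if $c=nN$. For brevity, we say that $\D$ \emph{has a perfect solution} if $\I_\D$ has one for some alphabet and some dimension.

\begin{theorem}[{\cite[Theorems 4 and 5]{MuRa}}]\label{linear}
If $\I_\D$ has a perfect linear solution of dimension $n$ over $\F_q$, then $n\D$ is representable over $\F_q$. If $n\D$ is representable over $\F_q$, then $\I_\D$ has a perfect linear solution of dimension $n$ over every sufficiently large finite extension of $\F_q$.
\end{theorem}

\section{Non-Linear Index Coding and Uniform Representations}
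In this section we show that the first half of Theorem \ref{linear} extends to non-linear codes, and that the second half extends up to an additive constant.

Call a family of maps $g_y:\Omega_0\to\Z_s^n$, $y\in Y$, \emph{admissible} if $g_B$ is injective for every basis $B$ of $\M(\D)$, and $g_{C\setminus\{y\}}$ determines $g_y$ for every circuit $C$ and every $y\in C$.

\begin{lemma}\label{admissible}
If an admissible family exists with $|\Omega_0|\geq s^{nk-d}$, where $0\leq d\leq nk$, then $\I_\D$ has a solution of dimension $n$ and length $nN+d$ over $\Z_s$.
\end{lemma}
\begin{proof}
Send $d$ of the $nk$ symbols of $X$ uncoded, and map the remaining symbols injectively to a point $\omega\in\Omega_0$. For every $y\in Y$, send $y+g_y(\omega)$.

A receiver that knows $y$ can compute $g_y(\omega)$. Hence a receiver in $R_1$ finds $\omega$, and a receiver in $R_2$ finds the value $g_y(\omega)$ that was added to its demand. A receiver in $R_3$ already knows $\omega$.
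\end{proof}

The next theorem is a routine adaptation of the linear arguments in \cite{RoSpGe,MuRa}.

\begin{theorem}\label{perfect}
$\I_\D$ has a perfect solution of dimension $n$ over an alphabet of size $s$ if and only if $\M(\D)$ has a uniform representation of degree $s^n$. In particular, a discrete polymatroid with a perfect solution is splittable.
\end{theorem}
\begin{proof}
A uniform representation satisfying (U4) is admissible, so Lemma \ref{admissible} with $d=0$ gives the `if' part.

Conversely, let $f$ be the encoder of a perfect solution, and let $\Omega$ be the set of the $s^{nk}$ values of $X$. For $\omega\in\Omega$, the map $f(\omega,\cdot)$ is injective because of $R_3$, and hence bijective. Fix a broadcast word $f_0$, and let $g(\omega)$ be the unique value of $Y$ with $f(\omega,g(\omega))=f_0$. The receivers in $R_1$ and $R_2$ show that $g$ is admissible.

Each $g_B$ is therefore a bijection. So, for an independent set $J$, the map $g_J$ takes $s^{n|J|}$ values equally often. If $J$ is a maximal independent subset of $U\subseteq Y$, then every $y\in U\setminus J$ lies in a circuit contained in $J\cup\{y\}$. Hence $g_J$ determines $g_U$, and $g$ is a uniform representation of $\M(\D)$. The last assertion follows on taking $F_i=\zeta_i$.
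\end{proof}

\begin{theorem}\label{constant}
Let $\D$ have $r$ elements, rank $k\geq 1$, and a uniform representation of degree $s$. For every $n\geq1$, $\I_\D$ has a solution of dimension $n$ over an alphabet of size $s$ whose length is at most
\[
nN+k(N+2r+1)+1.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

\section{Discrete Polymatroids that are not Splittable}
We now show that the constant in Theorem \ref{constant} cannot be removed. Section V-A defines the examples, Section V-B gives three lemmas, and Section V-C proves the main theorem.

\subsection{The Construction}
Fix a prime $p$. Let $P_p$ be the $(p+1)\times(p+2)$ matrix whose columns are the all-one vector and the $p+1$ vectors obtained from it by changing one entry to zero. For a finite abelian $p$-group $A\neq0$, define
\[
\D_A=\D([\mathbf I\;P_p],A),\qquad \D_A^*=\D([\mathbf I\;P_p^{T}],A).
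\]
Example \ref{fano} is $\D_{\Z_4}$. We name the elements after their linear forms, with $0\leq i\leq p$:
\begin{align*}
\D_A:&\quad a_i,\quad \sigma=\textstyle\sum_j a_j,\quad b_i=\sum_{j\neq i}a_j;\\
\D_A^*:&\quad a_i,\quad w,\quad b_i=w+\textstyle\sum_{j\neq i}a_j.
\end{align*}
Deleting $\sigma$ from $\D_A$ and contracting $w$ in $\D_A^*$ give the same discrete polymatroid, which we call $\D_A^\circ$.

We need one computation, valid for every abelian group $G$. On $G^{p+1}$, the common kernel of the forms $b_i=\sum_{j\neq i}a_j$ with $1\leq i\leq p$ consists of the vectors
\begin{equation}\label{kernel}
\kappa(g)=(g-pg,\,g,\dots,g),\qquad g\in G.
\end{equation}
Indeed, $b_i=0$ says that $a_i$ equals the sum $g$ of all the coordinates. At $\kappa(g)$ we have $b_0=pg$. If $g\in G[p]$, then all of $b_0,\dots,b_p$ vanish at $\kappa(g)$, while $a_0=g$.

Write $|A[p]|=p^\alpha$, $|pA|=p^\beta$ and $\gamma=\alpha+\beta$. Note that $\alpha\geq1$. Every element of $\D_A^\circ$ has rank $\gamma$, and \eqref{kernel} gives
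\begin{align}
\rho(\{b_1,\dots,b_p\})&=p\gamma,\label{r1}\\
\rho(\{b_0,\dots,b_p\})&=p\gamma+\beta,\label{r2}\\
\rho(\{a_0,b_0,\dots,b_p\})&=p\gamma+\beta+\alpha.\label{r3}
\end{align}

\subsection{Three Lemmas}
The first lemma is the obstruction. A \emph{transversal} of a subgroup is a set that meets each of its cosets exactly once.

\begin{lemma}\label{frobenius}
Let $G$ be a finite abelian $p$-group with $pG\neq0$. Let $T$ be a transversal of $G[p]$ and $T'$ a transversal of $pG$. Then the function
\[
\nu(g)=|\{(t,t')\in T\times T':t+t'=g\}|
\]
takes at least two distinct non-zero values.
\end{lemma}
\begin{proof}
Suppose that $K$ is its only non-zero value. The values of $\nu$ sum to $|T||T'|=|G|$, so $K$ is a power of $p$.

Work in the commutative group algebra $\F_p[G]$, with basis $\xi^g$, $g\in G$, and write $[U]=\sum_{u\in U}\xi^u$. Multiplication by $p$ maps $T$ bijectively onto $pG$. Since the algebra has characteristic $p$,
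\[
[T]^p=\sum_{t\in T}\xi^{pt}=[pG].
\]
As $T'$ is a transversal of $pG$, it follows that
\begin{equation}\label{nonzero}
[T]^p[T']=[G]\neq0.
\end{equation}

On the other hand, $[T][T']=\sum_g\nu(g)\xi^g$. If $K>1$, this element is zero, contrary to \eqref{nonzero}. If $K=1$, it equals $[G]$. Then $[T]^p[T']=|T|^{p-1}[G]$, which is zero because $p$ divides $|T|=|pG|$. This again contradicts \eqref{nonzero}.
\end{proof}

\begin{example}
For $G=\Z_4$ and $T=T'=\{0,1\}$, the values of $\nu$ are $1,2,1,0$. The lemma says that such unevenness persists in every power $\Z_4^m$, for every choice of transversals. Vector spaces behave differently. Given three distinct lines through the origin of a plane, the first two are transversals of the third, and they have $\nu\equiv1$.
\end{example}

The second lemma is known; see \cite{DoFrZe06} and \cite[Lemma 2.2]{CoZe}. A short proof is included in Appendix B.

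\begin{lemma}\label{group}
Let $m\geq2$, and let $a_0,\dots,a_m$ range freely over sets of size $L$. Let $\sigma,b_0,\dots,b_m$ be functions of $(a_0,\dots,a_m)$ with at most $L$ values each. Suppose that, for every $i$, the function $b_i$ does not depend on $a_i$, and $(\sigma,b_i)$ determines $a_i$. Then the values of each variable can be labelled bijectively by an abelian group $G$ of order $L$ so that $\sigma=\sum_ja_j$ and $b_i=\sum_{j\neq i}a_j$.
\end{lemma}

The third lemma supplies a variable $\sigma$ for $\D_A^*$. It is a counting form of the familiar fact that three pairwise coplanar lines, not all in one plane, share a point. Information theorists know it as the double Markov argument. Call values of two maps \emph{adjacent} if they are taken at a common point.

\begin{lemma}\label{common}
Let $m\geq2$, and let $\ell_0,\dots,\ell_m$ be maps on a finite set $\Omega$. Suppose that, for $j=1,2,3$, any $j$ of them jointly take $L^{j+1}$ values, each equally often. Then there is a map $\sigma$ with $L$ values, determined by each $\ell_i$, with the following property. If $\sigma(\omega)=\sigma(\omega')$, then for every $i$ the values $\ell_i(\omega)$ and $\ell_i(\omega')$ are adjacent to a common value of some $\ell_j$ with $j\neq i$.
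\end{lemma}
\begin{proof}
Let $h,i,j$ be distinct. A value of $\ell_h$ is adjacent to $L$ values of $\ell_i$ and to $L$ values of $\ell_j$, and it occurs with $L^2$ values of $(\ell_i,\ell_j)$. Hence:
\begin{itemize}
\item[$(\dagger)$] values of $\ell_i$ and $\ell_j$ that are adjacent to a common value of $\ell_h$ are adjacent to each other.
\end{itemize}
Let $\sigma(\omega)$ be the set of values of $\ell_0$ adjacent to $\ell_1(\omega)$. By $(\dagger)$, it is also the set of values of $\ell_0$ adjacent to $\ell_i(\omega)$, for any $i\geq1$. So each $\ell_i$ with $i\geq1$ determines $\sigma$. If $\ell_0(\omega)=\ell_0(\omega')$, then $\ell_1(\omega)$ and $\ell_2(\omega')$ are adjacent by $(\dagger)$, which gives $\sigma(\omega)=\sigma(\omega')$. Thus $\ell_0$ also determines $\sigma$.

If $\lambda\in\sigma(\omega)$, then some point has $\ell_0=\lambda$ and $\ell_1=\ell_1(\omega)$. Hence $\sigma(\omega)$ is the value of $\sigma$ determined by $\lambda$. The distinct values of $\sigma$ are therefore disjoint sets of size $L$. They cover the $L^2$ values of $\ell_0$, so there are $L$ of them.

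For the last property, take any member of $\sigma(\omega)$ as the common value when $i\geq1$, and take $\ell_1(\omega)$ when $i=0$.
\end{proof}

\subsection{The Main Theorem}
\begin{theorem}\label{main}
Let $A$ be a finite abelian $p$-group with $pA\neq0$. Then neither $\D_A$ nor $\D_A^*$ is splittable. Consequently, their index coding problems have no perfect solution of any dimension over any finite alphabet.
\end{theorem}
\begin{proof}
Suppose that one of them is splittable. Take $n$, $\M$ and the sets $F_e$ as in Definition \ref{split}, and let $\psi$ be a uniform representation of $\M$ of degree $s$ on $\Omega$. We write $a_i$ for the map $\psi_{F_{a_i}}$, and likewise for the other elements. Put $L=s^{n\gamma}$.

\emph{Step 1: Reduction to a common situation.} We arrange that
\begin{itemize}
\item[(a)] the maps $a_i,b_i$ represent $n\D_A^\circ$;
\item[(b)] there is a map $\sigma$ with at most $L$ values, determined by $a=(a_0,\dots,a_p)$, such that $(\sigma,b_i)$ determines $a_i$ for every $i$.
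\end{itemize}
For $\D_A$, this already holds by (U1).

In the defining representation of $\D_A^*$, put $\tau=w+\sum_ja_j$. The forms $\tau,a_0,\dots,a_p$ are free coordinates, and $b_i=\tau-a_i$. So any $j\geq1$ of the pairs $\{a_i,b_i\}$ together have rank $(j+1)\gamma$, and $(a_h,b_h,b_i)$ determines $a_i$ for $h\neq i$. These are statements about ranks, so they carry over to the supposed representation.

Apply Lemma \ref{common} to $\ell_i=(a_i,b_i)$ to obtain $\sigma$. If two points agree on $\sigma$ and $b_i$, then their values of $\ell_i$ are adjacent to a common value of some $\ell_h$ with $h\neq i$, and so they agree on $a_i$. Now restrict all maps to a fibre of $w$, and contract $F_w$ in $\M$ as in Lemma \ref{minor}. This gives (a). On the fibre, $a$ determines $\ell_0$ and hence $\sigma$, which gives (b).

\emph{Step 2: The group.} By (a), the tuple $a$ takes all $L^{p+1}$ values equally often, and $b_i$ is determined by the $a_j$ with $j\neq i$. Lemma \ref{group} gives an abelian group $G$ of order $L$ such that $a$ ranges over $G^{p+1}$ and $b_i=\sum_{j\neq i}a_j$.

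By \eqref{kernel}, the tuple $(b_0,\dots,b_p)$ takes $|G|^p|pG|$ values. Comparing with \eqref{r2}, we get
\[
|pG|=s^{n\beta},\qquad |G[p]|=s^{n\alpha}.
\]
Since $\alpha\geq1$ and $|G[p]|$ is a power of $p$, so is $s$. Hence $G$ is a $p$-group. Since $\beta\geq1$, we have $pG\neq0$.

\emph{Step 3: Two transversals.} This is where we use that $\M$ is a matroid. Extend a basis of $F_{\{b_0,\dots,b_p\}}$ to a basis of $F_{\{a_0,b_0,\dots,b_p\}}$ by adding a set $J\subseteq F_{a_0}$. By \eqref{r2} and \eqref{r3}, $|J|=n\alpha$. So $z=\psi_J$ is a function of $a_0$ with exactly $|G[p]|$ values, and $(z,b_0,\dots,b_p)$ determines $a_0$.

For $g\in G[p]$, adding $\kappa(g)$ to $a$ leaves every $b_i$ unchanged and adds $g$ to $a_0$. Hence $z$ is injective on each coset of $G[p]$, and therefore takes each of its values exactly once there. A fibre $T\subseteq G$ of $z$ is thus a transversal of $G[p]$.

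Similarly, extend a basis of $F_{\{b_1,\dots,b_p\}}$ to a basis of $F_{\{b_0,\dots,b_p\}}$ by adding $J'\subseteq F_{b_0}$. By \eqref{r1} and \eqref{r2}, $|J'|=n\beta$. So $z'=\psi_{J'}$ is a function of $b_0$ with exactly $|pG|$ values, and $(z',b_1,\dots,b_p)$ determines $b_0$. For $g\in G$, adding $\kappa(g)$ to $a$ leaves $b_1,\dots,b_p$ unchanged and adds $pg$ to $b_0$. Hence a fibre $T'\subseteq G$ of $z'$ is a transversal of $pG$.

\emph{Step 4: The contradiction.} As $p\geq2$, the map $a\mapsto(a_0,b_0,a_1)$ is a homomorphism onto $G^3$. Also $a_0+b_0=a_1+b_1$. So the number of tuples $a$ with
\[
a_0\in T,\quad b_0\in T',\quad a_1=0,\quad b_1=g
\]
is $|G|^{p-2}\nu(g)$. By Lemma \ref{frobenius}, the map $(z,z',a_1,b_1)$ does not take its values equally often. But this map carries the same information as $\psi_U$ for $U=J\cup J'\cup F_{a_1}\cup F_{b_1}$, and $\psi$ is uniform. This is a contradiction.

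The assertion on index codes follows from Theorem \ref{perfect}.
\end{proof}

\begin{corollary}\label{window}
For the seven-element discrete polymatroid of Example \ref{fano}, let $c_n$ be the least length of a binary solution of dimension $n$. The perfect length is $14n$, and for every $n\geq1$,
\[
14n+1\leq c_n\leq14n+175.
\]
\end{corollary}
\begin{proof}
Apply Theorems \ref{constant} and \ref{main} with $s=2$, $r=7$, $k=6$ and $N=14$.
\end{proof}

\section{When Representations over Rings Give Perfect Solutions}
We apply Theorem \ref{main} to matrices, to rings, and to lifts of binary matroids. In each of the three equivalences below, the positive case already has linear solutions.

\subsection{Matrices and Rings}
\begin{theorem}\label{dichotomy}
Let $A\neq0$ be a finite abelian $p$-group, and let $Q$ be an integer matrix that has $P_p$ or $P_p^T$ as a submatrix. For $\D=\D([\mathbf I\;Q],A)$, the following are equivalent:
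\begin{enumerate}
\item $pA=0$;
\item $\D$ has a perfect linear solution;
\item $\D$ has a perfect solution;
\item $\D$ is splittable.
\end{enumerate}
\end{theorem}
\begin{proof}
If $pA=0$, the defining representation is linear over $\F_p$, so Theorem \ref{linear} gives 2). Clearly 2) implies 3), and 3) implies 4) by Theorem \ref{perfect}.

Contract the columns of $\mathbf I$ that correspond to rows outside the submatrix, which sets those coordinates to zero. Delete the columns of $Q$ outside the submatrix. The resulting minor is $\D_A$ or $\D_A^*$. Hence 4) implies 1) by Lemma \ref{minor} and Theorem \ref{main}.
\end{proof}

\begin{corollary}\label{random}
Let $e\geq2$, and let $Q$ be a uniformly random $l\times l'$ matrix over $\Z_{p^e}$. The probability that $\D([\mathbf I\;Q],\Z_{p^e})$ has a perfect solution is at most
\[
\left(1-p^{-e(p+1)(p+2)}\right)^{\lfloor l/(p+1)\rfloor\lfloor l'/(p+2)\rfloor}.
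\]
For fixed $p$ and $e$, this tends to zero as $l,l'\to\infty$.
\end{corollary}
\begin{proof}
The exponent counts disjoint blocks of $Q$ of size $(p+1)\times(p+2)$. They are independent, and each equals $P_p$ with probability $p^{-e(p+1)(p+2)}$. Apply Theorem \ref{dichotomy}.
\end{proof}

\begin{theorem}\label{rings}
For a finite ring $R$, the following are equivalent:
\begin{enumerate}
\item the characteristic of $R$ is square-free;
\item every non-trivial discrete polymatroid representable over $R$ has a perfect linear solution over some finite field;
\item every non-trivial discrete polymatroid representable over $R$ has a perfect solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 1), and let $\psi$ be a representation of $\D$ of degree $s$ on an $R$-module $\Omega$. Choose a prime $p$ dividing $s$, and let $p^n$ be its largest power that divides $s$. The $p$-primary part $\Omega_p$ of $\Omega$ is annihilated by $p$, so it is a vector space over $\F_p$. Its image under $\psi_S$ is the $p$-primary part of $\psi_S(\Omega)$, which has order $p^{n\rho(S)}$. Hence $n\D$ is representable over $\F_p$, and Theorem \ref{linear} gives 2). Clearly 2) implies 3).

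Now suppose that $p^2$ divides the characteristic. The additive group of $R$ then has a cyclic summand of order $p^e$ with $e\geq2$. So the $R$-module $A=R/p^2R$ is a $p$-group with $pA\neq0$. Integer matrices act on its powers by module homomorphisms. Thus $\D_A$ is representable over $R$, and 3) fails by Theorem \ref{main}.
\end{proof}

\subsection{Lifts of Binary Matroids}
A \emph{lift} of a binary matroid $\M$ is a discrete polymatroid $\D(W,\Z_4)$ such that $W$ modulo $2$ represents $\M$. We use Tutte's theorem \cite{Tu,Ox}: a binary matroid is regular, that is, represented by a totally unimodular matrix, if and only if it has neither the Fano matroid nor its dual as a minor.

\begin{theorem}\label{regular}
Let $\M$ be a binary matroid of positive rank. If $\M$ is regular, every lift of $\M$ has a perfect linear solution of dimension one. If $\M$ is not regular, some lift of $\M$ has no perfect solution.
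\end{theorem}
\begin{proof}
Recall that each basis of $\M$ gives a unique binary representation $[\mathbf I\;Q]$, in which $Q$ records the fundamental circuits.

Let $\M$ be regular and let $\D(W,\Z_4)$ be a lift. Row operations over $\F_2$ lift to invertible row operations over $\Z_4$, and these do not change the discrete polymatroid. Since pivoting preserves total unimodularity, we may assume that $W=W_0+2V$, where $W_0$ is totally unimodular and may have zero rows. We compare $W$ with the matrix $W_0+\epsilon V$ over the ring $\F_2[\epsilon]/(\epsilon^2)$. Write $\pi$ for $2$ in the first ring and for $\epsilon$ in the second.

Fix a set $S$ of columns. All non-zero invariant factors of a totally unimodular matrix equal one. So invertible integer row and column operations bring $(W_0)_S$ to the form $\mathrm{diag}(\mathbf I_d,0)$. The same operations bring $(W_0+\pi V)_S$ to
\[
\begin{bmatrix}\mathbf I_d+\pi V_{11}&\pi V_{12}\\ \pi V_{21}&\pi V_{22}\end{bmatrix},
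\]
with the same integer blocks $V_{ij}$ for both rings. As $\pi^2=0$, this matrix is equivalent to $\mathrm{diag}(\mathbf I_d,\pi V_{22})$. Over either ring, its row span has $4^d2^{d'}$ elements, where $d'$ is the rank of $V_{22}$ modulo $2$.

The two matrices therefore define the same rank function. The second defines $\F_2$-linear maps, so the lift is representable over $\F_2$. Theorem \ref{linear} with $n=1$ gives the solution.

If $\M$ is not regular, write a Fano or dual Fano minor as $\M/C\setminus C'$, with $C$ independent and $C'$ coindependent. The union of $C$ with a basis of the minor is a basis of $\M$. The corresponding matrix $Q$ contains the fundamental circuit matrix of the minor. Up to the order of rows and columns, this submatrix is $P_2$ or $P_2^T$. Regard $[\mathbf I\;Q]$ as an integer matrix with entries $0$ and $1$, and apply Theorem \ref{dichotomy} with $A=\Z_4$.
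\end{proof}

\section{Discussion}
Over a field, a representation of a discrete polymatroid is a representation of a matroid with its elements collected into groups. Theorem \ref{main} shows that this description fails over $\Z_4$, even if non-linear representations of matroids and arbitrary multiples are allowed. So the splitting theorem of \cite{Ma07} has no exact counterpart for all quasi-uniform representations. The failure concerns exact solvability only, since by Theorem \ref{constant} the perfect rate is approached within $O(1/n)$.

Several questions are not settled here. Theorem \ref{regular} treats all lifts of a matroid together, and does not classify the individual matrices over $\Z_4$ that have perfect solutions. We do not know whether seven elements is the minimum for a uniformly representable discrete polymatroid that is not splittable. We also do not know whether every splittable discrete polymatroid has a perfect solution, or whether the perfect length in Corollary \ref{window} can be attained with a vanishing probability of error.

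\appendices
\section{Proof of Theorem \ref{constant}}
Let $t=N+2r+1$. If $n\leq t$, sending all messages uncoded takes at most $nN+kt$ symbols. So let $m=n-t\geq1$. By (U3) and (U4), $m\D$ has a uniform representation $\psi$ of degree $s$ with $\psi_E$ injective and $|\Omega|=s^{mk}$.

For each $i$ and each $y\in\zeta_i$, choose independently a uniformly random function $h_y$ from the values of $\psi_i$ to $\Z_s^n$. Put $g_y=h_y\circ\psi_i$.

Call a pair $(J,S)$ \emph{tight} if $J\subseteq\zeta_S$ is independent and $|J|=\rho(S)$. Call $\omega$ \emph{bad} for this pair if some $\omega'\in\Omega$ satisfies
\[
g_J(\omega')=g_J(\omega)\quad\text{and}\quad\psi_S(\omega')\neq\psi_S(\omega).
\]

Fix $\omega$ and a tight pair. Classify the values $v\neq\psi_S(\omega)$ of $\psi_S$ by the set $U\subsetneq S$ of coordinates in which $v$ agrees with $\psi_S(\omega)$, and put $d=\rho(S)-\rho(U)$. The class of $U$ has at most $s^{md}$ members, and it is empty if $d=0$.

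By \eqref{indep}, $|J\setminus\zeta_U|\geq d$. So a member of this class gives the same value of $g_J$ as $\omega$ with probability at most $s^{-nd}$. Each non-empty class therefore contributes at most $s^{-td}\leq2^{-t}$, and $\omega$ is bad for the pair with probability at most $2^{r-t}$.

There are at most $2^{N+r}$ tight pairs, so $\omega$ is bad for some pair with probability at most $1/2$. For some choice of the $h_y$, the set $\Omega_0$ of points that are bad for no pair thus satisfies
\[
|\Omega_0|\geq s^{mk}/2\geq s^{nk-(kt+1)}.
\]

We check that $g$ is admissible on $\Omega_0$. For a basis $B$, the pair $(B,E)$ is tight, so $g_B$ is injective on $\Omega_0$. A circuit $C$ violates \eqref{indep} for some $S$, and its minimality gives $C\subseteq\zeta_S$ and $|C|=\rho(S)+1$. For $y\in C$, the pair $(C\setminus\{y\},S)$ is then tight. So on $\Omega_0$ the map $g_{C\setminus\{y\}}$ determines $\psi_S$, and hence $g_y$. Lemma \ref{admissible} now gives a solution of length $nN+kt+1$. \hfill$\square$

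\section{Proof of Lemma \ref{group}}
Fixing the $a_j$ with $j\neq i$ fixes $b_i$. The map $a_i\mapsto\sigma$ is then injective, and hence a bijection onto the set $G$ of values of $\sigma$. Its inverse is the rule that recovers $a_i$ from $\sigma$ for that value of $b_i$. Therefore $(a_i,b_i)$ determines $\sigma$.

For fixed $a_i$, the variable $\sigma$ takes all $L$ values and is a function of $b_i$, which has at most $L$ values. So $(a_i,\sigma)$ determines $b_i$. Since $b_i$ does not depend on $a_i$, we obtain:
\begin{itemize}
\item[$(*)$] if two tuples agree in coordinate $i$ and have the same $\sigma$, then they still have the same $\sigma$ after coordinate $i$ is changed to any common value.
\end{itemize}

Fix a base tuple and call its $\sigma$-value $0$. Label each value of $a_i$ by the value of $\sigma$ obtained when it is substituted into the base tuple. The base tuple is then $(0,\dots,0)$, and a tuple with $u$ in one position and zeros elsewhere has $\sigma=u$.

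Compare two such tuples, with $u$ in positions $i$ and $j$, and apply $(*)$ to each other coordinate in turn. This shows that, in any tuple, exchanging an entry with a zero entry preserves $\sigma$. There are at least three positions. So the value of $\sigma$ on a tuple with entries $u,v$ and zeros elsewhere does not depend on their positions. Call this value $u+v$. The operation is commutative, has identity $0$, and is cancellative.

By $(*)$ again, replacing two entries $u,v$ of any tuple by $u+v,0$ preserves $\sigma$. Merging three entries in two different orders proves associativity. Hence $G$ is an abelian group, and merging all entries gives $\sigma=\sum_ja_j$.

Finally, setting $a_i=0$ shows that $b_i$ and $\sum_{j\neq i}a_j$ determine each other. This gives the labelling of the values of $b_i$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{RoSpGe} S. El Rouayheb, A. Sprintson and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
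\bibitem{MuRa} V. T. Muralidharan and B. S. Rajan, ``Linear network coding, linear index coding and representable discrete polymatroids,'' arXiv:1306.1157.
\bibitem{He} T. Helgason, ``Aspects of the theory of hypermatroids,'' in \emph{Hypergraph Seminar}, Lecture Notes in Math., vol. 411, Springer, 1974.
\bibitem{BoChFi} J. E. Bonin, C. Chun and T. Fife, ``The natural matroid of an integer polymatroid,'' arXiv:2209.03786.
\bibitem{FaMaPa} O. Farr\`as, J. Mart\'i-Farr\'e and C. Padr\'o, ``Ideal multipartite secret sharing schemes,'' \emph{J. Cryptology}, vol. 25, 2012.
\bibitem{Ma07} F. Mat\'u\v{s}, ``Two constructions on limits of entropy functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{KuTe} A. Kupavskii and N. Terekhov, ``Almost entropic matroids and $(k,L)$-systems,'' arXiv:2610.27892.
\bibitem{ChGrBr} T. H. Chan, A. Grant and T. Britz, ``Quasi-uniform codes and their applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
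\bibitem{SiAs} J. Simonis and A. Ashikhmin, ``Almost affine codes,'' \emph{Des. Codes Cryptogr.}, vol. 14, 1998.
\bibitem{Ma99} F. Mat\'u\v{s}, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol. 203, 1999.
\bibitem{KuYa} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465.
\bibitem{Kh} S. Khazaei, ``Folded-algebraic matroids: Characteristic rigidity and almost-entropic separation,'' arXiv:2609.01664.
\bibitem{DoFrZe06} R. Dougherty, C. Freiling and K. Zeger, ``Unachievability of network coding capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{CoZe} J. Connelly and K. Zeger, ``A class of non-linearly solvable networks,'' arXiv:1601.03803.
\bibitem{DoFrZe05} R. Dougherty, C. Freiling and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
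\bibitem{Ti} R. Tijdeman, ``Decomposition of the integers as a direct sum of two subsets,'' in \emph{Number Theory (Paris, 1992--1993)}, Cambridge Univ. Press, 1995.
\bibitem{CoMe} E. M. Coven and A. Meyerowitz, ``Tiling the integers with translates of one finite set,'' \emph{J. Algebra}, vol. 212, 1999.
\bibitem{Tu} W. T. Tutte, ``A homotopy theorem for matroids, I, II,'' \emph{Trans. Amer. Math. Soc.}, vol. 88, 1958.
\bibitem{Ox} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford Univ. Press, 2011.
\end{thebibliography}
\end{document}
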